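\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\as}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
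\newcommand{\by}{\mathbf{y}}
\newcommand{\bXi}{\boldsymbol{\Xi}}\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\hC}{\hat{\mathbf{C}}_N}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Large-dimensional equivalents of Maronna's M-estimators under nonlinear shrinkage and geodesically convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized M-estimators of covariance matrices are studied when the dimension and the sample size are proportional. For linear shrinkage, they are known to be close in spectral norm to a shrunk sample covariance matrix. We show that linearity is not needed. The equivalence holds uniformly over all eigenvalue maps $f$, bounded away from zero and of fixed scale, for which $f(x)$ and $x/f(x)$ are nondecreasing. The map may be nonsmooth and chosen from the data, four moments suffice, and the sample may be contaminated. This class is the largest possible: for any other continuous, positive, nondecreasing $f$, there are a standard weight function and a Gaussian model for which exponentially many solutions violate the equivalence. For Gaussian data, we then treat geodesically convex penalties and constraints with no invariance or smoothness. Under a nondegeneracy condition, the penalized M-estimator lies within $O(\log n/\sqrt n)$, in spectral norm, of the penalized Gaussian likelihood estimator computed from a rescaled sample covariance matrix.
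\end{abstract}

\section{Introduction}
Covariance estimation from samples $\by_1,\dots,\by_n\in\mathbb{C}^N$ often faces two difficulties at once: some samples are atypical, and $n$ is not much larger than $N$. The sample covariance matrix (SCM) $\bS_N=\frac1n\sum_i\by_i\by_i^\dagger$ copes with neither. Maronna's M-estimators \cite{maronna} address the first by weighting the samples, regularization addresses the second, and regularized M-estimators \cite{ollila} combine the two. Their weights depend on the whole sample through a fixed-point equation, so classical random matrix results do not apply to them directly.

A series of works has dealt with this by showing that, on homogeneous data, the weights become equal as $N$ and $n$ grow together. This was done in \cite{cps,zcs} without regularization, and in \cite{cm,gln} for shrinkage versions of Tyler's estimator. Auguin, Morales-Jimenez, McKay and Couillet \cite{amc} proved it for regularized estimators of Maronna's type, for data with independent entries and $8+\sigma$ moments. Louart and Couillet \cite{lc} later treated concentrated random vectors. Romanov, Kur and Nadler \cite{rkn} obtained non-asymptotic bounds for sub-Gaussian, convexly concentrated and log-concave data.

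In all these works, regularization means adding a multiple of the identity. Many other regularizers are in use, among them bounds on the condition number \cite{won}, Riemannian penalties \cite{dt}, penalties that fuse eigenvalues \cite{ty}, and Kronecker or group structure \cite{wiesel,stw}. Existence, uniqueness and computation of the resulting M-estimators are understood through geodesic convexity; see Yi and Tyler \cite{yt} for a recent general treatment. To our knowledge, no large-dimensional equivalent is available for them. The existing proofs use the rank-one update formula for a matrix inverse, and most also use monotonicity in the positive semidefinite order. Both tools are lost for a regularizer as simple as eigenvalue clipping.

In this article, we extend the main theorem of \cite{amc} to such regularizers. We first consider nonlinear eigenvalue shrinkage, where we prove the equivalence uniformly over an infinite-dimensional class of maps and show that the class cannot be enlarged. The result contains that of \cite{amc}, and it weakens the moment assumption even in the linear case. Second, for Gaussian data, we consider general geodesically convex penalties, which may act on eigenvectors as well as on eigenvalues. Both parts rest on the fact that the leverages of the samples form a monotone vector field of the logarithms of the weights. This fact only controls the weights on average, and in each part a further argument is needed to reach the spectral norm.

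\emph{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. Scalar functions act on Hermitian matrices through their eigenvalues. We write $c_N=N/n$, $\bY=[\by_1,\dots,\by_n]$, and $\be_i$ for the $i$-th basis vector. The letter $K$ denotes a bound, independent of $n$, that may change from line to line. For real data, read ``orthogonal'' for ``unitary''.

\section{Review of the linearly regularized case}
\subsection{Weight functions and linear shrinkage}
We work with the following weight functions.
\begin{assumption}\label{as:u}
The function $u:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $\phi(x)=xu(x)$ is strictly increasing.
\end{assumption}
The main examples in \cite{amc} are multiples of the Tyler-type function $\frac{1+t}{t+x}$ and of the Huber-type function $\min\{1,\frac{1+t}{t+x}\}$, with $t>0$. For $\rho\in(0,1]$, the estimator of \cite{ollila} is the solution $\hC(\rho)$ of
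\begin{equation}\label{eq:linear}
\bZ=(1-\rho)\frac1n\sum_{i=1}^n u\Big(\frac1N\by_i^\dagger\bZ^{-1}\by_i\Big)\by_i\by_i^\dagger+\rho\bI_N .
\end{equation}

\subsection{Known asymptotic equivalent}
Let $\by_i=\bC_N^{1/2}\bx_i$, where $\bX=[\bx_1,\dots,\bx_n]$ has independent standardized entries with bounded moments of order $8+\sigma$. Suppose that $c_N\to c\in(0,\infty)$, that $\|\bC_N\|$ is bounded, and that the spectral distribution of $\bC_N$ tends to $\nu\ne\delta_0$.

\begin{theorem}[{\cite[Theorem 2]{amc}}]\label{th:old}
Assume also that $\sup\phi<1/c$. Put $g(x)=x/(1-(1-\rho)c\phi(x))$ and $v=u\circ g^{-1}$, and let $\gamma>0$ solve
\begin{equation}\label{eq:gamma}
\gamma=\int t\Big(\frac{(1-\rho)v(\gamma)\,t}{1+c(1-\rho)v(\gamma)\gamma}+\rho\Big)^{-1}\nu(dt).
\end{equation}
Then $\sup_{\rho\in\mathcal I}\|\hC(\rho)-(1-\rho)v(\gamma)\bS_N-\rho\bI_N\|\as0$ for every compact $\mathcal I\subset(0,1]$.
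\end{theorem}

The closest later result is \cite[Theorem 3]{rkn}. For fixed $\rho$ and locally Lipschitz $u$, it does not need $\sup\phi<1/c$. It shows that the weights in \eqref{eq:linear} are within $O(\sqrt{\log n/n})$ of a constant for independent sub-Gaussian entries or convexly concentrated vectors, with extra logarithms for log-concave vectors.

\section{Nonlinear shrinkage: Large dimensional analysis and calibration}\label{sec:spec}
The proofs for this section are in Appendix~\ref{app:spec}.

\subsection{General form of the estimators}
\begin{definition}
For $\eps\in(0,1)$, let $\cF_\eps$ be the set of continuous $f:[0,\infty)\to(0,\infty)$ such that $f(x)$ and $x/f(x)$ are nondecreasing, $f(0)\ge\eps$ and $f(1)\le1/\eps$.
\end{definition}
Such a map preserves the order of the eigenvalues and never increases the ratio of a larger one to a smaller one. We replace \eqref{eq:linear} by
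\begin{equation}\label{eq:main}
\bZ=f\Big(\frac1n\sum_{i=1}^n w_i\by_i\by_i^\dagger\Big),\qquad w_i=u\Big(\frac1N\by_i^\dagger\bZ^{-1}\by_i\Big).
\end{equation}
Linear shrinkage with $\rho\ge\eps$ is the case $f(x)=(1-\rho)x+\rho$. For suitable $\eps$, the class also contains every continuous positive concave function, and the clipping maps $\min\{\max\{x,\alpha\},\beta\}$ with $0<\alpha\le\beta$. Another member is the inverse of $\lambda\mapsto\lambda(1+2\eta\log\lambda)$ on $[e^{-1/(2\eta)},\infty)$, which arises from the Riemannian penalty $\eta\|\log\bZ\|_F^2$.

We compare \eqref{eq:main} with the scalar equation
\begin{equation}\label{eq:scalar}
a=u\Big(\frac1N\tr\bS_Nf(a\bS_N)^{-1}\Big).
\end{equation}

\begin{proposition}\label{pr:exist}
Under Assumption~\ref{as:u}, for every sample and every $f\in\cF_\eps$, equation \eqref{eq:main} has a unique solution $\hC(f)$, and \eqref{eq:scalar} has a unique solution $\hat a(f)>0$.
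\end{proposition}
We denote the weights of $\hC(f)$ by $w_i(f)$.

\subsection{Asymptotic equivalent for clean data}
\begin{assumption}\label{as:data}
We have $c_N\to c\in(0,\infty)$ and $\by_i=\bC_N^{1/2}\bx_i$, with $\bC_N\succeq0$ deterministic and of bounded norm. The $\bx_i$ are independent and centered, with identity covariance, and one of the following holds.
\begin{enumerate}[a.]
\item $\bX$ is the upper-left corner of an infinite i.i.d.\ array with finite fourth moment.
\item The entries of $\bX$ are independent, with uniformly bounded moments of order $8+\sigma$ for some $\sigma>0$.
\item The $\bx_i$ are real and identically distributed. They are log-concave, or they satisfy $\mathbb{P}(|\theta(\bx_i)-\E\theta(\bx_i)|>s)\le2e^{-s^2/K}$ for all $s>0$ and all convex $1$-Lipschitz $\theta$.
\end{enumerate}
\end{assumption}
Case b is the model of \cite{amc}. Cases b and c together contain the three models of \cite{rkn}.

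\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:u} and \ref{as:data} hold. With probability one, for every $\eps\in(0,1)$,
\[
\sup_{f\in\cF_\eps}\max_{i\le n}|w_i(f)-\hat a(f)|\to0
\qquad\text{and}\qquad
\sup_{f\in\cF_\eps}\big\|\hC(f)-f\big(\hat a(f)\bS_N\big)\big\|\to0 .
\]
If the spectral distribution of $\bS_N$ converges almost surely to a deterministic law $F$, then $\hat a(f)$ can be replaced by the unique solution $a(f)$ of
\begin{equation}\label{eq:limit}
a=u\Big(\int\frac{x}{f(ax)}F(dx)\Big).
\end{equation}
\end{theorem}

Since the convergence is uniform, $f$ may depend on the data in any way. It may, for example, be tuned by cross-validation, or depend on the estimator itself through a trace normalization.

\begin{remark}\label{rk:recover}
Theorem~\ref{th:main} contains Theorem~\ref{th:old}. In that setting, $F$ exists and its Stieltjes transform satisfies $m(z)=\int(t(1-c-czm(z))-z)^{-1}\nu(dt)$ \cite{bz}. Take $f(x)=(1-\rho)x+\rho$ with $\rho<1$, the case $\rho=1$ being trivial. Put $\beta=(1-\rho)a(f)$ and $q=\int\frac{x}{\beta x+\rho}F(dx)$, so that $a(f)=u(q)$. At $z=-\rho/\beta$ we have $1+zm(z)=\beta q$, and the equation for $m$ becomes
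\[
\frac{q}{1-c\beta q}=\int\frac{t\,\nu(dt)}{\beta t(1-c\beta q)+\rho}.
\]
This is \eqref{eq:gamma} with $\gamma=g(q)$. Hence $a(f)=v(\gamma)$.
\end{remark}

\begin{remark}\label{rk:flat}
Suppose that $\phi$ is only nondecreasing, as in \cite{rkn}, and that $\liminf\frac1N\tr\bC_N>0$. Theorem~\ref{th:main} then holds on any subfamily of $\cF_\eps$ in which the slopes of $x/f(x)$ have a common positive lower bound on each bounded interval. The linear maps with $\rho\ge\eps$ form such a family.
\end{remark}

\subsection{Calibration and optimality of the shrinkage class}
It is shown in \cite{amc} that, on clean data, the choice of $u$ can be offset by a change of $\rho$. The same is true for nonlinear shrinkage, and the required change is explicit.

\begin{corollary}\label{co:calib}
Let Assumptions~\ref{as:u} and \ref{as:data} hold. For $f_0\in\cF_\eps$, put $a_0=u(\frac1N\tr\bS_Nf_0(\bS_N)^{-1})$ and $\tilde f_0(x)=f_0(x/a_0)$. Then
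\[
\sup_{f_0\in\cF_\eps}\|\hC(\tilde f_0)-f_0(\bS_N)\|\as0 .
\]
\end{corollary}
Every shrinkage estimator $f_0(\bS_N)$ in the class therefore has, for every $u$, an M-estimator counterpart with the same asymptotic behavior on clean data. We next show that the monotonicity of $x/f(x)$ is necessary for Theorem~\ref{th:main}.

\begin{proposition}\label{pr:sharp}
Let $f:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and suppose that $x/f(x)$ is not nondecreasing. Then there are a Tyler-type weight function, a white Gaussian model satisfying Assumption~\ref{as:data}, and $d>0$ with the following property. Almost surely, for all large $n$, equation \eqref{eq:main} has at least $2^n-2$ solutions $\bZ$ such that
\[
\inf_{a>0}\|\bZ-f(a\bS_N)\|\ge d .
\]
\end{proposition}

\subsection{Asymptotic equivalent for contaminated data}
Fix $p\ge1$, and split $\{1,\dots,n\}$ into deterministic nonempty blocks $I_1,\dots,I_p$ of arbitrary sizes. Let $\by_i=\bC_{N,b}^{1/2}\bx_i$ for $i\in I_b$, where the $\bC_{N,b}\succeq0$ are deterministic and of bounded norm. The contamination model of \cite{amc} is the case $p=2$. Put $\bS_{N,b}=\frac1n\sum_{i\in I_b}\by_i\by_i^\dagger$.

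\begin{theorem}\label{th:cont}
Let Assumption~\ref{as:u} hold, and let $c_N$ and $\bX$ be as in Assumption~\ref{as:data}. For each $f\in\cF_\eps$, the system
\begin{equation}\label{eq:blocks}
a_b=u\bigg(\frac{n}{N|I_b|}\tr\bS_{N,b}\,f\Big(\sum_{b'=1}^pa_{b'}\bS_{N,b'}\Big)^{-1}\bigg),\qquad b=1,\dots,p,
\end{equation}
has a unique positive solution $(\hat a_b(f))_b$. With probability one, for every $\eps\in(0,1)$,
\[
\sup_{f\in\cF_\eps}\max_b\max_{i\in I_b}|w_i(f)-\hat a_b(f)|\to0,\qquad
\sup_{f\in\cF_\eps}\Big\|\hC(f)-f\Big(\sum_b\hat a_b(f)\bS_{N,b}\Big)\Big\|\to0 .
\]
\end{theorem}
This is the nonlinear and uniform counterpart of \cite[Theorem 4]{amc}, which concerns linear shrinkage with a fixed $\rho$.

\section{Geodesically convex penalties: Large dimensional analysis}\label{sec:pen}
We now turn to regularizers that are not given as a scalar map. The proofs are in Appendix~\ref{app:pen}.

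\subsection{General form of the estimators}
The geodesic between positive definite matrices $\bZ_0$ and $\bZ_1$ is $\bZ_s=\bZ_0^{1/2}(\bZ_0^{-1/2}\bZ_1\bZ_0^{-1/2})^s\bZ_0^{1/2}$, $s\in[0,1]$. Its length is $d(\bZ_0,\bZ_1)=\|\log(\bZ_0^{-1/2}\bZ_1\bZ_0^{-1/2})\|_F$. Fix $\eps\in(0,1)$ and $\mu\ge0$.

\begin{assumption}\label{as:pen}
The penalty $\Pi=\Pi_N$ takes values in $\mathbb{R}\cup\{+\infty\}$, is lower semicontinuous, and is finite somewhere. It equals $+\infty$ outside $\mathcal D_\eps=\{\bZ:\eps\bI_N\preceq\bZ\preceq\eps^{-1}\bI_N\}$. Along every geodesic, $s\mapsto\Pi(\bZ_s)-\frac\mu2s^2d(\bZ_0,\bZ_1)^2$ is convex.
\end{assumption}
For $\mu=0$ this is plain geodesic convexity, which allows Kronecker and group symmetry constraints \cite{wiesel,stw}. The set $\mathcal D_\eps$ is geodesically convex, so any such penalty can be restricted to it. This has no effect on minimizers that already lie in $\mathcal D_\eps$. Adding a fixed positive multiple of $\tr\bZ^{-1}$, or of $d(\bZ,\bT)^2$ for an arbitrary target $\bT$, gives a $\mu>0$ that does not depend on $N$.

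Let $\varrho(x)=\int_0^xu$. Following \cite{dt,yt}, the penalized M-estimator and the penalized Gaussian likelihood estimator are
\begin{align}
\hC(\Pi)&\in\arg\min_{\bZ}\ c_N\sum_{i=1}^n\varrho\Big(\frac1N\by_i^\dagger\bZ^{-1}\by_i\Big)+\log\det\bZ+\Pi(\bZ),\label{eq:pen}\\
\cP(\bM)&\in\arg\min_{\bZ}\ \tr\bM\bZ^{-1}+\log\det\bZ+\Pi(\bZ).\label{eq:gauss}
\end{align}
Both minima are attained, by compactness. Put $w_i=u(\frac1N\by_i^\dagger\hC(\Pi)^{-1}\by_i)$ and $\hat\bM_N=\frac1n\sum_iw_i\by_i\by_i^\dagger$. Since $\varrho$ is concave, the objective of \eqref{eq:gauss} at $\bM=\hat\bM_N$, shifted by a constant, majorizes that of \eqref{eq:pen} with equality at $\hC(\Pi)$. This is the majorization used in \cite{yt}. It shows that
\begin{equation}\label{eq:fp}
\hC(\Pi)\text{ is a minimizer of \eqref{eq:gauss} for }\bM=\hat\bM_N .
\end{equation}

\subsection{Asymptotic equivalent for invariant penalties}
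Unitarily invariant penalties may couple the eigenvalues, as those of \cite{won,ty} do. They nevertheless reduce to Section~\ref{sec:spec}, with a map $f$ that depends on the data.

\begin{proposition}\label{pr:inv}
Let Assumptions~\ref{as:u} and \ref{as:pen} hold, with $\Pi$ invariant under unitary conjugation. Suppose that \eqref{eq:gauss} has a unique minimizer at $\bM=\hat\bM_N$, as it does when $\mu>0$ or $\bY$ has rank $N$. Then $\hC(\Pi)=\hC(f)$ for some $f\in\cF_\eps$. Consequently, under Assumption~\ref{as:data},
\[
\|\hC(\Pi)-f(\hat a(f)\bS_N)\|\as0
\]
uniformly over all such penalties.
\end{proposition}

\subsection{Asymptotic equivalent for arbitrary penalties}
Without invariance, we only have Frobenius-norm continuity estimates for $\cP$. Weights that fluctuate on the scale $n^{-1/2}$ move $\hat\bM_N$ by an amount of order one in that norm. Concentration of the weights, even at this scale, is thus not enough for an equivalence in spectral norm. For Gaussian data the equivalence still holds. The analogue of \eqref{eq:scalar} is
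\begin{equation}\label{eq:scalarP}
a=u\Big(\frac1N\tr\bS_N\cP(a\bS_N)^{-1}\Big).
\end{equation}

\begin{theorem}\label{th:pen}
Let Assumptions~\ref{as:u}--\ref{as:pen} hold, with $\Pi$ deterministic and the $\bx_i$ standard Gaussian, real or circular complex. Suppose that for each bounded interval there is an $L$ such that, on that interval,
\begin{equation}\label{eq:L}
|\log u(q)-\log u(q')|\le L|\phi(q)-\phi(q')| .
\end{equation}
Suppose also that either (i) $\mu>0$, or (ii) $c<1$ and $\|\bC_N^{-1}\|$ is bounded. Then \eqref{eq:scalarP} has a unique solution $\hat a$, and there are deterministic $a_N>0$ with the following property. For every $D>0$ there is a $K$ such that, for all large $n$, with probability at least $1-n^{-D}$,
\begin{align}
|\hat a-a_N|+\max_{i\le n}|w_i-a_N|&\le K\sqrt{\frac{\log n}{n}},\label{eq:rate1}\\
\big\|\hC(\Pi)-\cP(a_N\bS_N)\big\|&\le K\frac{\log n}{\sqrt n}.\label{eq:rate2}
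\end{align}
If $u$ has a locally Lipschitz derivative, then \eqref{eq:rate2} also holds with $\hat a$ in place of $a_N$. The constant $K$ depends on $\Pi$ only through $\eps$ and $\mu$.
\end{theorem}
The Tyler-type and Huber-type functions satisfy \eqref{eq:L}. The rate in \eqref{eq:rate1} is the one obtained in \cite{rkn} for linear shrinkage.

\section{Discussion and conclusions}
The equivalence between regularized M-estimators and regularized SCMs does not depend on the linear form of the shrinkage. Among positive nondecreasing eigenvalue maps, it holds for all weight functions and models exactly when $x/f(x)$ is nondecreasing. For Gaussian data, it extends to geodesically convex penalties with no further structure. On clean data, the $n$ equations for the weights then reduce to one scalar equation.

Some limitations remain. The loss-optimal nonlinear shrinkage of \cite{lw} need not belong to $\cF_\eps$, and by Proposition~\ref{pr:sharp} a result for maps outside the class must restrict $u$ or the model. The proof of Theorem~\ref{th:pen} uses the Gaussian law in an essential way, and we do not know which other laws can replace it. We also make no claim that the logarithm in \eqref{eq:rate2} is necessary.

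\appendices
\section{Proofs for Section~\ref{sec:spec}}\label{app:spec}
\subsection{Two deterministic lemmas}
Put $k(x)=x/f(x)$. For $f\in\cF_\eps$ and $x>x'$ we have $0\le k(x)-k(x')\le(x-x')/f(x)$, so $k$ is $\eps^{-1}$-Lipschitz. For $\bw\in(0,\infty)^n$, let
\[
\bA(\bw)=n^{-1/2}\bY\diag(\bw)^{1/2},\qquad \bM(\bw)=\bA(\bw)\bA(\bw)^\dagger,\qquad \bB(\bw)=\bA(\bw)^\dagger\bA(\bw).
\]
Define $q_i(\bw)=\frac1N\by_i^\dagger f(\bM(\bw))^{-1}\by_i$ and the leverages
\begin{equation}\label{eq:lev}
\ell_i(\bw)=c_Nw_iq_i(\bw)=[k(\bB(\bw))]_{ii}.
\end{equation}
The last equality follows from $\bA^\dagger f(\bA\bA^\dagger)^{-1}\bA=k(\bA^\dagger\bA)$. Solutions of \eqref{eq:main} correspond one-to-one to solutions of $w_i=u(q_i(\bw))$, $i\le n$. For all $\bw$ and all $f\in\cF_\eps$, we have $q_i(\bw)\le q_+$ for any $q_+\ge\|\bS_N\|/(\eps c_N)$.

Let
\[
\Delta(q,q')=(\log u(q)-\log u(q'))(\phi(q')-\phi(q)).
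\]
By Assumption~\ref{as:u}, $\Delta\ge0$, with equality only if $u(q)=u(q')$. By compactness, for every $\eta>0$,
\begin{equation}\label{eq:sep}
\inf\{\Delta(q,q'):\ q,q'\in[0,q_+],\ |\log u(q)-\log u(q')|\ge\eta\}>0 .
\end{equation}

The first lemma extends the classical convexity of $\log\det\bM(\bw)$ in the variables $\log w_i$, used for instance in \cite{barthe}.

\begin{lemma}\label{le:mono}
If $k$ is continuous and nondecreasing, then for all $\bw,\bw'\in(0,\infty)^n$,
\[
\sum_i(\log w_i-\log w_i')\big([k(\bB(\bw))]_{ii}-[k(\bB(\bw'))]_{ii}\big)\ge0 .
\]
\end{lemma}
\begin{proof}
Let $\bXi=\diag(\log(w_i/w_i'))$ and $\bB_s=e^{s\bXi/2}\bB(\bw')e^{s\bXi/2}$. The sum equals $\tr\bXi k(\bB_1)-\tr\bXi k(\bB_0)$. Bernstein approximation preserves monotonicity. We may therefore assume that $k$ is a polynomial, nondecreasing on an interval that contains the spectra of all $\bB_s$, $s\in[0,1]$. We have $\frac{d}{ds}\bB_s=\frac12(\bXi\bB_s+\bB_s\bXi)$. In an eigenbasis of $\bB_s$, with eigenvalues $\lambda_r\ge0$, this gives
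\[
\frac{d}{ds}\tr\bXi k(\bB_s)=\sum_{r,r'}\frac{k(\lambda_r)-k(\lambda_{r'})}{\lambda_r-\lambda_{r'}}\,\frac{\lambda_r+\lambda_{r'}}2\,|\Xi_{rr'}|^2\ge0,
\]
where the quotient means $k'(\lambda_r)$ if $\lambda_r=\lambda_{r'}$.
\end{proof}

The second lemma applies the standard Fourier method for operator functions \cite{ap} on a logarithmic scale.

\begin{lemma}\label{le:cont}
Let $f\in\cF_\eps$ and $\Lambda\ge1$. If $0\preceq\bM,\bM'\preceq\Lambda\bI_N$ and $e^{-\delta}\bM\preceq\bM'\preceq e^\delta\bM$, then $\|f(\bM)-f(\bM')\|\le3\Lambda\eps^{-1}\sqrt\delta$.
\end{lemma}
\begin{proof}
The two matrices have the same kernel, so we restrict them to their common range. The logarithm is operator monotone, so $\bH=\log\bM$ and $\bH'=\log\bM'$ satisfy $\|\bH-\bH'\|\le\delta$.

Let $\psi(s)=f(\min\{e^s,\Lambda\})$ and $\kappa=\Lambda/\eps$. The function $\psi$ is nondecreasing and bounded by $\kappa$. It is $\kappa$-Lipschitz, because $\log\psi$ is $1$-Lipschitz. Its convolution $\psi_h$ with the centered Gaussian density of variance $h^2$ thus satisfies $|\psi-\psi_h|\le\kappa h$. Since $\int|\psi'|\le\kappa$, we can write $\psi_h'(s)=\int e^{\mathrm i\omega s}\zeta(\omega)d\omega$ with $|\zeta(\omega)|\le\frac{\kappa}{2\pi}e^{-h^2\omega^2/2}$. Using $\|e^{\mathrm i\omega\bH}-e^{\mathrm i\omega\bH'}\|\le|\omega|\delta$, we get
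\[
\|\psi_h(\bH)-\psi_h(\bH')\|=\Big\|\int\frac{e^{\mathrm i\omega\bH}-e^{\mathrm i\omega\bH'}}{\mathrm i\omega}\zeta(\omega)d\omega\Big\|\le\frac{\kappa\delta}{h}.
\]
Take $h=\sqrt\delta$.
\end{proof}

\subsection{Proposition~\ref{pr:exist}}
We prove that \eqref{eq:blocks} has a unique solution for any partition. A single block then gives \eqref{eq:scalar}, and singletons give \eqref{eq:main}.

For $\ba\in(0,\infty)^p$, let $\bw^{\ba}$ be the vector equal to $a_b$ on $I_b$, and let $\bar q_b(\ba)$ be the average of $q_i(\bw^{\ba})$ over $I_b$. The system reads $a_b=u(\bar q_b(\ba))$. Its right-hand side maps $[u(q_+),u(0)]^p$ continuously into itself, so Brouwer's theorem gives a solution. At a solution, \eqref{eq:lev} yields
\begin{equation}\label{eq:avg}
\frac1{|I_b|}\sum_{i\in I_b}\ell_i(\bw^{\ba})=c_N\phi(\bar q_b(\ba)).
\end{equation}
For two solutions $\ba$ and $\ba'$, Lemma~\ref{le:mono} therefore gives $\sum_b|I_b|\Delta(\bar q_b(\ba),\bar q_b(\ba'))\le0$. Every term must vanish, so $\ba=\ba'$.\qed

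\subsection{Two probabilistic lemmas}
Let $\E_i$ denote expectation over $\bx_i$ alone.

\begin{lemma}\label{le:data}
Under Assumption~\ref{as:data}, $\sup_n\|\bX\|/\sqrt n<\infty$ almost surely, and $\E|\bv^\dagger\bx_i|^4\le K\|\bv\|^4$ for all $\bv$. Moreover, let $\theta_i\le\|\cdot\|$, $i\le n$, be seminorms on $\mathbb{C}^N$, with $\theta_i$ a measurable function of $(\bx_j)_{j\ne i}$. Then
\begin{equation}\label{eq:semi}
N^{-1/2}\max_{i\le n}\big|\theta_i(\bx_i)-(\E_i\theta_i(\bx_i)^2)^{1/2}\big|\as0 .
\end{equation}
\end{lemma}
\begin{proof}
We use Talagrand's inequality \cite[Theorem 2.1.13]{tao}. It states that a convex $1$-Lipschitz function of independent variables bounded by $T$ deviates from its mean or median by more than $s$ with probability at most $Ke^{-s^2/(KT^2)}$.

\emph{Cases a and b.} The fourth-moment bound follows by expanding the power. In case a, $\|\bX\|/\sqrt n\as1+\sqrt c$ \cite[Theorem 5.8]{bs}. In case b, bounded fourth moments give $\E\|\bX\|\le K\sqrt n$ \cite{latala}. Outside an event of probability $O(n^{-1-3\sigma/8})$, no entry exceeds $n^{3/8}$ in modulus. Talagrand's inequality for the truncated matrix and the Borel--Cantelli lemma then give the norm bound.

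For \eqref{eq:semi}, write $\bx_i=\bx_i'+\bx_i''$, where $\bx_i'$ keeps the entries of modulus at most a constant $T$. Let $\tau_T^2$ be the supremum of $\E|x|^2\mathbf 1_{|x|>T}$ over all entries $x$, so that $\tau_T\to0$ as $T\to\infty$. Talagrand's inequality, applied conditionally on $(\bx_j)_{j\ne i}$, gives \eqref{eq:semi} for the $\bx_i'$. Next,
\[
\limsup_n\max_{i\le n}\|\bx_i''\|^2/N\le\tau_T^2\quad\text{a.s.}
\]
In case a, this follows from \cite[Lemma 2]{by}: in an i.i.d.\ array with finite variance, the averages of the first $N$ entries of the first $O(N)$ columns converge uniformly to the mean, almost surely. In case b, the Marcinkiewicz--Zygmund inequality bounds the probability that $\|\bx_i''\|^2$ exceeds its mean by $\eta N$ by $O(N^{-2-\sigma/4})$. This is summable after a union bound over $i$. By the triangle inequality, the upper limit in \eqref{eq:semi} is at most $2\tau_T$. Let $T\to\infty$.

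\emph{Case c.} The one-dimensional marginals are uniformly sub-exponential, which gives the fourth-moment bound. Outside an event of probability at most $Ke^{-\sqrt N/K}$, we have $\|\bX\|\le K\sqrt n$. This is shown in \cite{alpt} for log-concave vectors and in \cite[Theorem 4.6.1]{versh} for sub-Gaussian ones. Finally, every convex $1$-Lipschitz $\theta$ satisfies $\mathbb{P}(|\theta(\bx_i)-\E\theta(\bx_i)|>s)\le Ke^{-s/(K\log^5N)}$, by assumption or by \cite{kl}. This implies \eqref{eq:semi}.
\end{proof}

\begin{lemma}\label{le:gram}
In the setting of Theorem~\ref{th:cont}, the following holds with probability one. For every integer $m\ge1$ and every compact $\mathcal K\subset(0,\infty)^p$, writing $\bB=\bB(\bw^{\ba})$,
\begin{gather}
\sup_{\ba\in\mathcal K}\max_b\max_{i,j\in I_b}\big|[\bB^m]_{ii}-[\bB^m]_{jj}\big|\to0,\label{eq:diag}\\
\lim_{\eta\to0}\limsup_n\ \sup_{\ba\in\mathcal K}\max_i\max_{J\not\ni i,\ |J|\le\eta n}\sum_{j\in J}\big|[\bB^m]_{ji}\big|^2=0.\label{eq:off}
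\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{le:data}, $\|\bS_N\|$ is almost surely bounded. Hence $\ba\mapsto\bB(\bw^{\ba})^m$ is locally Lipschitz in spectral norm, uniformly in $n$, and it suffices to treat one rational $\ba$. Absorbing $a_b$ into $\bC_{N,b}$, we may take $\bB=\frac1n\bY^\dagger\bY$.

Let $\bS_{(i)}=\bS_N-\frac1n\by_i\by_i^\dagger$ and $z_{i,r}=\frac1n\by_i^\dagger\bS_{(i)}^r\by_i$. We have $\bS_N\bS_{(i)}^r\by_i=\bS_{(i)}^{r+1}\by_i+z_{i,r}\by_i$. By induction,
\begin{equation}\label{eq:expand}
[\bB^m]_{ji}=\frac1n\by_j^\dagger\bS_N^{m-1}\by_i=\sum_{r=0}^{m-1}P_{m,r}(z_{i,0},\dots,z_{i,m-1})\,\frac1n\by_j^\dagger\bS_{(i)}^r\by_i ,
\end{equation}
where the polynomials $P_{m,r}$ depend only on $m$ and $r$.

For $i\in I_b$, apply \eqref{eq:semi} to the seminorm $\bx\mapsto\|\bS_{(i)}^{r/2}\bC_{N,b}^{1/2}\bx\|$, after normalization. Also note that $|\tr\bC_{N,b}(\bS_N^r-\bS_{(i)}^r)|\le r\|\bC_{N,b}\|\|\bS_N\|^r$. Together these give $z_{i,r}=\frac1n\tr\bC_{N,b}\bS_N^r+o(1)$, uniformly in $i\in I_b$. Taking $j=i$ in \eqref{eq:expand} proves \eqref{eq:diag}.

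For \eqref{eq:off}, let $\bT_i$ be the matrix with rows $n^{-1/2}\by_j^\dagger\bS_{(i)}^r\bC_{N,b}^{1/2}$, $j\ne i$. It does not depend on $\bx_i$, and $\|\bT_i\|\le\|\bS_N\|^{r+1/2}\|\bC_{N,b}\|^{1/2}$. Let $\theta_i(\bx)$ be the largest Euclidean norm of a subvector of $\bT_i\bx$ with at most $\eta n$ coordinates. This is a seminorm bounded by $\|\bT_i\|\|\bx\|$. The Cauchy--Schwarz inequality gives
\[
\E_i\theta_i(\bx_i)^2\le\sqrt{\eta n}\Big(\sum_{j\ne i}\E_i|[\bT_i\bx_i]_j|^4\Big)^{1/2}\le K\sqrt\eta\,n\|\bT_i\|^2 .
\]
By \eqref{eq:semi}, almost surely, $\limsup_n\max_i\theta_i(\bx_i)^2/n=O(\sqrt\eta)$ for all rational $\eta$. Since $\frac1n\by_j^\dagger\bS_{(i)}^r\by_i=n^{-1/2}[\bT_i\bx_i]_j$ and the coefficients in \eqref{eq:expand} are bounded, \eqref{eq:off} follows.
\end{proof}

\subsection{Theorems~\ref{th:main} and \ref{th:cont}}
Fix a realization for which $\|\bS_N\|$ is bounded and Lemma~\ref{le:gram} holds, and fix $\eps$. We can choose $q_+$ independent of $n$ and $f$. All weights below lie in $[u(q_+),u(0)]$. The corresponding matrices $\bB(\cdot)$ and $\bM(\cdot)$ have their spectra in a fixed interval $[0,\Lambda]$, with $\Lambda\ge1$.

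On $[0,\Lambda]$, the Bernstein polynomial of $k$ of degree $m$ is within $K/\sqrt m$ of $k$, and its coefficients are bounded uniformly over $f\in\cF_\eps$. A difference of leverages therefore tends to zero, uniformly in $f$, once it does so with $k$ replaced by each monomial. Every $o(1)$ below is uniform in $f$ and $i$.

Let $\bw$ be the weight vector of $\hC(f)$, and put $q_i=q_i(\bw)$. Let $\hat\ba$ solve \eqref{eq:blocks}, and put $\bw^0=\bw^{\hat\ba}$ and $q_i^0=\bar q_b(\hat\ba)$ for $i\in I_b$. Then $w_i=u(q_i)$ and $w_i^0=u(q_i^0)$. By \eqref{eq:lev}, \eqref{eq:avg} and \eqref{eq:diag},
\begin{equation}\label{eq:two}
\ell_i(\bw)=c_N\phi(q_i),\qquad\ell_i(\bw^0)=c_N\phi(q_i^0)+o(1).
\end{equation}

\emph{Step 1: most weights.} Lemma~\ref{le:mono} and \eqref{eq:two} give $\frac1n\sum_i\Delta(q_i,q_i^0)=o(1)$. By \eqref{eq:sep}, for each $\eta>0$, the set $J_\eta=\{j:|w_j/w_j^0-1|>\eta\}$ has $o(n)$ elements.

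\emph{Step 2: decoupling.} Let $\bw^{(i)}$ be obtained from $\bw^0$ by replacing its $i$-th entry with $w_i$. We claim that
\begin{equation}\label{eq:dec}
\ell_i(\bw^{(i)})=\ell_i(\bw)+o(1).
\end{equation}
Write $\bB=\bB(\bw^0)$, $\bV=\diag(w_j/w_j^0)$ and $\bV_i=\bI_n+(V_{ii}-1)\be_i\be_i^\dagger$. Then $[\bB(\bw)^m]_{ii}=[(\bB\bV)^m]_{ii}$ and $[\bB(\bw^{(i)})^m]_{ii}=[(\bB\bV_i)^m]_{ii}$. The difference of these two numbers is
\[
\sum_{r=0}^{m-1}\be_i^\dagger(\bB\bV)^{m-1-r}\bB(\bV-\bV_i)(\bB\bV_i)^r\be_i .
\]
The vector $(\bB\bV_i)^r\be_i$ is a combination of $\be_i,\bB\be_i,\dots,\bB^r\be_i$ with bounded coefficients. We have $(\bV-\bV_i)\be_i=0$, and for $s\ge1$,
\[
\|(\bV-\bV_i)\bB^s\be_i\|^2\le\eta^2\Lambda^{2s}+K\sum_{j\in J_\eta\setminus\{i\}}|[\bB^s]_{ji}|^2 .
\]
The last sum is $o(1)$ by Step 1 and \eqref{eq:off}. Since $\eta$ is arbitrary, \eqref{eq:dec} follows.

\emph{Step 3: all weights.} The vectors $\bw^{(i)}$ and $\bw^0$ differ in one coordinate only. Lemma~\ref{le:mono} thus gives
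\[
(\log w_i-\log w_i^0)\big(\ell_i(\bw^{(i)})-\ell_i(\bw^0)\big)\ge0 .
\]
With \eqref{eq:two} and \eqref{eq:dec}, this yields $\max_i\Delta(q_i,q_i^0)=o(1)$. By \eqref{eq:sep}, $\delta=\max_i|\log(w_i/w_i^0)|=o(1)$. As $e^{-\delta}\bM(\bw^0)\preceq\bM(\bw)\preceq e^\delta\bM(\bw^0)$, Lemma~\ref{le:cont} completes the proof of Theorem~\ref{th:cont}. The case $p=1$ is the first part of Theorem~\ref{th:main}.

\emph{Step 4: the limiting equation.} The law $F$ has compact support. We enlarge $q_+$ and $\Lambda$ if necessary. The intermediate value theorem gives a solution $a=u(q)$ of \eqref{eq:limit}, where $q$ is the integral in that equation. The function $\Phi(a')=\int k(a'x)F(dx)$ is nondecreasing, and $\Phi(a)=\phi(q)$. Two solutions would thus satisfy $\Delta(q,q')\le0$, which proves uniqueness.

Similarly, $\hat a=u(\hat q)$ with $\phi(\hat q)=\frac1N\tr k(\hat a\bS_N)$. The functions $x\mapsto k(\hat ax)$ are uniformly Lipschitz and the spectra are bounded, so $\phi(\hat q)=\Phi(\hat a)+o(1)$. Monotonicity of $\Phi$ gives $\Delta(\hat q,q)=o(1)$. We conclude by \eqref{eq:sep} and Lemma~\ref{le:cont}.\qed

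\subsection{Remark~\ref{rk:flat} and Corollary~\ref{co:calib}}
In the setting of Remark~\ref{rk:flat}, there is a $\kappa>0$ such that $k(x)-\kappa x$ is nondecreasing on $[0,\Lambda]$. Applied to this function, Lemma~\ref{le:mono} improves the lower bound $0$ to
\[
\kappa\sum_i\frac{\|\by_i\|^2}{n}(w_i-w_i')(\log w_i-\log w_i').
\]
By \eqref{eq:semi}, $\min_i\|\by_i\|^2/n$ is eventually bounded below by a positive constant. Likewise, the slope of $\Phi$ is at least $\kappa\int xF(dx)>0$. Since $\Delta\ge0$ still holds, these terms replace \eqref{eq:sep} in the uniqueness proofs and in Steps 1, 3 and 4.

In Corollary~\ref{co:calib}, $a_0$ solves \eqref{eq:scalar} for $f=\tilde f_0$, and $\tilde f_0(a_0\bS_N)=f_0(\bS_N)$. Since $a_0\ge u(q_+)$, we have $\tilde f_0\in\cF_{\eps'}$ with $\eps'=\eps\min\{1,u(q_+)\}$. Theorem~\ref{th:main} applies.\qed

\subsection{Proposition~\ref{pr:sharp}}
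The function $k$ is continuous, vanishes at $0$, and is not nondecreasing. We can therefore find $0<x_0<x_1<x_2<x_3$ and $\kappa>0$ with
\[
\max\{k(x_0),k(x_3)\}<\kappa<k(x_2)<k(x_1).
\]
In particular $f(x_1)<f(x_2)$. Fix $x_*$ with $f(x_1)<f(x_*)<f(x_2)$.

Let $\eta,\tau\in(0,1)$ be small, and let $c$ be an integer with $(1+c^{-1/2})^2<1+\eta$. Take $N=cn$, Gaussian data with $\bC_N=\bI_N/c$, and $u(x)=\kappa/(\tau+cx)$. The extreme eigenvalues of $\frac1n\bY^\dagger\bY=\frac1N\bX^\dagger\bX$ tend almost surely to $(1\pm c^{-1/2})^2$ \cite{by}. For large $n$ and all $\bW=\diag(\bw)$, we thus have
\begin{equation}\label{eq:near}
(1-\eta)\bW\preceq\bB(\bw)\preceq(1+\eta)\bW .
\end{equation}
By \eqref{eq:lev}, the equations $w_i=u(q_i(\bw))$ read $\ell_i(\bw)+\tau w_i-\kappa=0$.

Approximating $k$ by polynomials on $[0,2x_3]$ shows that $\|k(\bB(\bw))-k(\bW)\|\to0$ as $\eta\to0$, uniformly in $n$ and in $\bw\in[x_0,x_3]^n$. For small $\eta$ and $\tau$, the quantity $\ell_i(\bw)+\tau w_i-\kappa$ therefore has the sign of $k(w_i)-\kappa$ whenever $w_i\in\{x_0,x_1,x_2,x_3\}$. Consider the $2^n$ boxes whose sides are each $[x_0,x_1]$ or $[x_2,x_3]$. In each of them, the $i$-th equation has opposite signs on the two faces orthogonal to $\be_i$. The Poincar\'e--Miranda theorem gives a solution in every box. These give distinct matrices $\bZ$, because $\bZ$ determines its weights.

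Take any of the $2^n-2$ boxes that use both intervals. By \eqref{eq:near}, the largest eigenvalue of $\bZ$ is at least $f((1-\eta)x_2)$, and its $n$-th largest is at most $f((1+\eta)x_1)$. The $n$ largest eigenvalues of $f(a\bS_N)$ lie between $f((1-\eta)a)$ and $f((1+\eta)a)$. Weyl's inequality, used separately for $a\le x_*$ and $a\ge x_*$, gives
\[
\|\bZ-f(a\bS_N)\|\ge\min\big\{f((1-\eta)x_2)-f((1+\eta)x_*),\ f((1-\eta)x_*)-f((1+\eta)x_1)\big\}.
\]
The right-hand side is positive for small $\eta$.\qed

\section{Proofs for Section~\ref{sec:pen}}\label{app:pen}
\subsection{Stability of the Gaussian problem}
For an $N\times n$ matrix $\bA$, we now define the leverages by $\ell_i(\bA)=[\bA^\dagger\cP(\bA\bA^\dagger)^{-1}\bA]_{ii}$.

\begin{lemma}\label{le:stab}
Let Assumption~\ref{as:pen} hold. For $j=0,1$, let $\bZ_j=\bTh_j^{-1}$ minimize \eqref{eq:gauss} at $\bM=\bA_j\bA_j^\dagger$. Then, with $K$ depending only on $\eps$,
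\begin{equation}\label{eq:stab}
\mu\|\bTh_1-\bTh_0\|_F^2+\|(\bTh_1-\bTh_0)\bA_0\|_F^2\le K\|\bA_1-\bA_0\|_F^2 .
\end{equation}
In particular, the vector $\ell(\bA)$ does not depend on the choice of minimizer, and
\begin{equation}\label{eq:levlip}
\|\ell(\bA_1)-\ell(\bA_0)\|\le K(\|\bA_0\|+\|\bA_1\|)\|\bA_1-\bA_0\|_F .
\end{equation}
If $\bA_1=\bA_0e^{\bXi/2}$ with $\bXi=\diag(\xi_i)$ real, then
\begin{equation}\label{eq:mono2}
\sum_i\xi_i\big(\ell_i(\bA_1)-\ell_i(\bA_0)\big)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Write the geodesic as $\bZ_s^{-1}=\bT^\dagger e^{s\bH}\bT$, with $\bH=\diag(h_r)$ real. Then $\|\bH\|_F=d(\bZ_0,\bZ_1)$, $|h_r|\le2\log(1/\eps)$ and $\|\bT\|\le\eps^{-1/2}$. Put $\alpha_{ri}=[\bT\bA_0]_{ri}$ and $\beta_{ri}=[\bT\bA_1]_{ri}$.

The function $\pi(s)=\log\det\bZ_s+\Pi(\bZ_s)$ is finite and convex on $[0,1]$, and $\pi'(1^-)-\pi'(0^+)\ge\mu\|\bH\|_F^2$. Minimality of $\bZ_0$ gives $\pi'(0^+)\ge-\sum h_r|\alpha_{ri}|^2$, and minimality of $\bZ_1$ gives $\pi'(1^-)\le-\sum h_re^{h_r}|\beta_{ri}|^2$. Hence
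\begin{equation}\label{eq:vi}
\mu\|\bH\|_F^2+\sum_{r,i}h_r\big(e^{h_r}|\beta_{ri}|^2-|\alpha_{ri}|^2\big)\le0 .
\end{equation}
For $|h|\le2\log(1/\eps)$ we have $h(e^h-1)\ge\eps^2h^2$, and so
\[
h(e^h|\beta|^2-|\alpha|^2)\ge\eps^2h^2|\alpha|^2-\eps^{-2}|h|\big(2|\alpha||\beta-\alpha|+|\beta-\alpha|^2\big)\ge\tfrac12\eps^2h^2|\alpha|^2-K|\beta-\alpha|^2 .
\]
Thus $\mu\|\bH\|_F^2+\|\bH\bT\bA_0\|_F^2\le K\|\bA_1-\bA_0\|_F^2$. Since $\bTh_1-\bTh_0=\bT^\dagger(e^{\bH}-\bI_N)\bT$ and $|e^{h_r}-1|\le K|h_r|$, this proves \eqref{eq:stab}. The bound \eqref{eq:levlip} follows from \eqref{eq:stab} and
\[
|\ell_i(\bA_1)-\ell_i(\bA_0)|\le\eps^{-1}(\|\bA_0\|+\|\bA_1\|)\|(\bA_1-\bA_0)\be_i\|+\|\bA_0\|\|(\bTh_1-\bTh_0)\bA_0\be_i\| .
\]
Finally, if $\beta_{ri}=e^{\xi_i/2}\alpha_{ri}$, then \eqref{eq:vi} shows that the sum in \eqref{eq:mono2} satisfies
\[
\sum_{r,i}\xi_i(e^{h_r+\xi_i}-1)|\alpha_{ri}|^2\ge\sum_{r,i}(h_r+\xi_i)(e^{h_r+\xi_i}-1)|\alpha_{ri}|^2\ge0 .\qedhere
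\]
\end{proof}

\subsection{Proposition~\ref{pr:inv}}
The two sufficient conditions for uniqueness follow from \eqref{eq:stab} with $\bA_0=\bA_1$. By \eqref{eq:fp}, uniqueness and invariance, $\hC(\Pi)$ commutes with every unitary matrix that commutes with $\hat\bM_N$. It therefore equals $f(\hat\bM_N)$ for a map $f$ from the spectrum of $\hat\bM_N$ to $[\eps,1/\eps]$. See \cite{ty} for closely related reductions to the eigenvalues.

Let $x<x'$ be eigenvalues of $\hat\bM_N$, with images $\lambda$ and $\lambda'$. Exchanging $\lambda$ and $\lambda'$ on two corresponding eigenvectors changes neither $\Pi$ nor the determinant. Minimality gives $x/\lambda+x'/\lambda'\le x/\lambda'+x'/\lambda$, that is, $\lambda\le\lambda'$.

If $\lambda<\lambda'$, the geodesic towards the exchanged matrix replaces $(\lambda,\lambda')$ by $(\lambda e^s,\lambda'e^{-s})$ with $s\ge0$. It preserves the determinant and does not increase $\Pi$. Minimality at $s=0$ gives $x/\lambda\le x'/\lambda'$. This inequality is obvious if $\lambda=\lambda'$.

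Extend $f$ linearly between consecutive eigenvalues, and by constants outside them. By the two inequalities, each piece has nonnegative slope and intercept, so $f\in\cF_\eps$. Then $\hC(\Pi)$ solves \eqref{eq:main}, and Proposition~\ref{pr:exist} and Theorem~\ref{th:main} apply.\qed

\subsection{Rescaling the columns of a Gaussian matrix}
Let $\bX$ be standard Gaussian, $K_0=3+\sqrt c$ and $\cX=\{\bX:\|\bX\|\le K_0\sqrt n\}$. For large $n$, $\mathbb{P}(\bX\notin\cX)\le e^{-n/K}$. Lipschitz constants below refer to the Frobenius norm. Let $\Omega_\delta$ be the set of real diagonal $n\times n$ matrices $\bXi$ with $\|\bXi\|\le\delta$ and $|\tr\bXi|\le\delta\sqrt n$.

The next bound is strong enough to survive a union bound over all possible weights. The use of Jensen's inequality along a path is borrowed from the Maurey--Pisier proof of Gaussian concentration \cite{pisier}.

\begin{lemma}\label{le:rescale}
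Let $G$ be a real $n^{-1/2}$-Lipschitz function with $G(\bX\bU)=G(\bX)$ for all unitary $\bU$. Let $n^{-1/2}\le\delta\le1/4$, and let $\bXi\in\Omega_\delta$ be deterministic. Then, for all $\eta>0$ and large $n$,
\[
\mathbb{P}\big(\bX\in\cX,\ |G(\bX e^{\bXi/2})-G(\bX)|>\eta\big)\le2\exp(Kn^2\delta^2-n^{3/2}\eta).
\]
\end{lemma}
\begin{proof}
Gaussian smoothing preserves both hypotheses and approximates $G$ uniformly, so we may assume that $G$ is smooth. Put $\bX_s=\bX e^{s\bXi/2}$ and
\[
\Psi(\bX)=\tfrac12\operatorname{Re}\tr\big(\mathbf E(\bX)\bXi\big),\qquad
\mathbf E(\bX)=\nabla G(\bX)^\dagger\bX\,\mathbf 1_{\|\bX\|\le2K_0\sqrt n}.
\]
On $\cX$ we have $G(\bX_1)-G(\bX)=\int_0^1\Psi(\bX_s)ds$. Moreover, $\|\mathbf E(\bX)\|_F\le2K_0$ and $\mathbf E(\bX\bU)=\bU^\dagger\mathbf E(\bX)\bU$.

Fix $\bX$, and let $\bU$ be Haar distributed on $SU(n)$, or on $SO(n)$ in the real case. The mean of $\Psi(\bX\bU)$ is $\frac1{2n}\operatorname{Re}\tr\mathbf E(\bX)\tr\bXi$, which is at most $K_0\delta$ in modulus. The map $\bU\mapsto\Psi(\bX\bU)$ is $2K_0\delta$-Lipschitz. On these groups, a centered $1$-Lipschitz function has moment generating function at most $e^{K\lambda^2/n}$ \cite[Chapter 5]{meckes}. Since $\bX\bU$ has the law of $\bX$, we obtain
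\[
\E e^{\lambda\Psi(\bX)}\le\exp(K|\lambda|\delta+K\lambda^2\delta^2/n),\qquad\lambda\in\mathbb{R}.
\]

For $0<v<2$, the density of $\mathcal N(0,v)$ relative to $\mathcal N(0,1)$ has second moment $(1-(v-1)^2)^{-1/2}$. Taking the product over all real coordinates, the density of $\bX_s$ relative to $\bX$ has second moment at most $e^{Kn^2\delta^2}$. The inequalities of Jensen and Cauchy--Schwarz now give
\[
\E\exp\Big(\lambda\int_0^1\Psi(\bX_s)ds\Big)\le\sup_s\E e^{\lambda\Psi(\bX_s)}\le\exp\big(K(n^2\delta^2+|\lambda|\delta+\lambda^2\delta^2/n)\big).
\]
Take $\lambda=\pm n^{3/2}$, note that $n^{3/2}\delta\le n^2\delta^2$, and apply Markov's inequality.
\end{proof}

\subsection{Theorem~\ref{th:pen}}
Let $q_i=\frac1N\by_i^\dagger\hC(\Pi)^{-1}\by_i$ and $t_i=\log w_i$, with averages $\bar q$ and $\bar t$. On $\cX$, we have $q_i\le q_+$ for a constant $q_+$, so the $t_i$ are bounded. For any $\bt'\in\mathbb{R}^n$, write $\ell(\bX,\bt')$ for the leverages of $n^{-1/2}\bC_N^{1/2}\bX e^{\diag(\bt')/2}$. By \eqref{eq:fp},
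\begin{equation}\label{eq:levphi}
\ell_i(\bX,\bt)=c_N\phi(q_i).
\end{equation}
A real function that is $\kappa$-Lipschitz on a subset is extended by $\inf_{\bX'}\{G(\bX')+\kappa\|\bX-\bX'\|_F\}$, with $\bX'$ ranging over the subset. This keeps the Lipschitz constant and respects the symmetries used below.

\emph{Step 1: the weights are Lipschitz in the data.} Let $\bX,\bX'\in\cX$ have log-weights $\bt,\bt'$. We use in turn \eqref{eq:L} with \eqref{eq:levphi}, then \eqref{eq:mono2}, then \eqref{eq:levlip}:
\begin{align*}
\frac{c_N}{L}\|\bt-\bt'\|^2&\le-\langle\bt-\bt',\ell(\bX,\bt)-\ell(\bX',\bt')\rangle\\
&\le-\langle\bt-\bt',\ell(\bX,\bt')-\ell(\bX',\bt')\rangle
\le\frac K{\sqrt n}\|\bt-\bt'\|\,\|\bX-\bX'\|_F .
\end{align*}
So $\bt$ does not depend on the choice of minimizer in \eqref{eq:pen}, and it is $Kn^{-1/2}$-Lipschitz on $\cX$. By \eqref{eq:levlip}, so is each $q_i=e^{-t_i}\ell_i(\bX,\bt)/c_N$. The average $\bar t$ is $Kn^{-1}$-Lipschitz.

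\emph{Step 2: concentration.} Passing from Lipschitz dependence to concentration of the weights is also the approach of \cite{lc}. Permuting the columns of $\bX$ permutes the $t_i$, so their extensions have a common mean. The same holds for the $q_i$. Define $\log a_N$ as the mean of the extension of $\bar t$, and put $\hat\bXi=\diag(t_i-\log a_N)$. Let $\delta=K_1\sqrt{\log n/n}$, with $K_1\ge1$ a large enough constant. Gaussian concentration and a union bound show that, with probability at least $1-\frac12n^{-D}$,
\begin{equation}\label{eq:good}
\bX\in\cX,\qquad\hat\bXi\in\Omega_\delta,\qquad\max_i|q_i-\bar q|\le\delta .
\end{equation}
In particular, $a_N$ is bounded above and away from zero, and $\max_i|w_i-a_N|\le K\delta$ on this event.

\emph{Step 3: the spectral norm.} Let $\cX'=\{\bX:\|\bX\|\le2K_0\sqrt n\}$. In case (ii), we add to this definition the requirement $\bX\bX^\dagger\succeq\frac14(1-\sqrt c)^2n\bI_N$. By concentration of the extreme singular values, outside an event of probability $e^{-n/K}$ we have $\bX e^{\bXi/2}\in\cX'$ for all $\bXi\in\Omega_\delta$.

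Let $\bv$ range over a $\frac14$-net of the unit sphere with at most $9^{2N}$ points. Viewing $\bS_N$ as a function of $\bX$, define on $\cX'$
\[
G_{\bv}(\bX)=\bv^\dagger\cP(a_N\bS_N)^{-1}\bv,\qquad G_*(\bX)=N^{-1/2}\tr a_N\bS_N\cP(a_N\bS_N)^{-1}.
\]
These functions are invariant under $\bX\mapsto\bX\bU$, and they are $Kn^{-1/2}$-Lipschitz. For $G_{\bv}$, this follows from the first term of \eqref{eq:stab} in case (i) and from the second in case (ii). For $G_*$, it follows from \eqref{eq:levlip}. We extend them to all matrices.

Choose at most $n^n$ points of $\Omega_\delta$ such that every element of $\Omega_\delta$ is within $1/n$ of one of them in spectral norm. For $\bX\in\cX$, replacing $\bXi$ by such a point changes $\bX e^{\bXi/2}$ by at most $K$ in Frobenius norm, and hence each function by at most $Kn^{-1/2}$. There are at most $e^{Kn\log n}$ pairs of a function and a point, and $n^2\delta^2=K_1^2n\log n$. Apply Lemma~\ref{le:rescale} to each pair, after normalizing the function, with $\eta$ a large multiple of $\log n/\sqrt n$. Outside an event of probability $e^{-n}$, on $\cX$,
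\begin{equation}\label{eq:unif}
\max_{G\in\{G_{\bv}\}\cup\{G_*\}}\ \sup_{\bXi\in\Omega_\delta}|G(\bX e^{\bXi/2})-G(\bX)|\le K\frac{\log n}{\sqrt n}.
\end{equation}
We may now substitute the data-dependent matrix $\hat\bXi$. By \eqref{eq:fp}, $G_{\bv}(\bX e^{\hat\bXi/2})=\bv^\dagger\hC(\Pi)^{-1}\bv$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on the net. Hence $\|\hC(\Pi)^{-1}-\cP(a_N\bS_N)^{-1}\|\le K\log n/\sqrt n$. Both estimators lie in $\mathcal D_\eps$, so \eqref{eq:rate2} follows.

\emph{Step 4: the scalar equation.} Let $\Phi(a)=\frac1N\tr a\bS_N\cP(a\bS_N)^{-1}$. By \eqref{eq:mono2} and \eqref{eq:levlip}, $\Phi$ is nondecreasing and locally Lipschitz on $(0,\infty)$, with constants that are uniform on $\cX$. As for \eqref{eq:limit}, it follows that \eqref{eq:scalarP} has a unique solution $\hat a=u(\hat q)$, and that $\Phi(\hat a)=\phi(\hat q)$. On $\cX$ we have $\hat q\le q_+$.

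We work on the events of Steps 2 and 3. Put $\omega=\delta^2$ if $u$ has a locally Lipschitz derivative, and $\omega=\delta$ otherwise. The function $\phi$ is $u(0)$-Lipschitz, so $\log u$ is locally Lipschitz by \eqref{eq:L}. Expand both functions around $\bar q$, noting that the linear terms average to zero in the smooth case. By \eqref{eq:good},
\[
\bar t=\log u(\bar q)+O(\omega),\qquad\frac1n\sum_i\phi(q_i)=\phi(\bar q)+O(\omega).
\]
Since $|\bar t-\log a_N|\le\delta/\sqrt n\le\delta^2$, the first relation gives $u(\bar q)=a_N+O(\omega)$. By \eqref{eq:levphi} and by \eqref{eq:unif} for $G_*$, we have $\frac1n\sum_i\phi(q_i)=\Phi(a_N)+O(\delta^2)$. Therefore $\Phi(u(\bar q))=\phi(\bar q)+O(\omega)$. Monotonicity of $\Phi$ and \eqref{eq:L} now give
\[
L^{-1}|\log u(\bar q)-\log\hat a|^2\le\Delta(\bar q,\hat q)\le K\omega\,|\log u(\bar q)-\log\hat a| .
\]
Hence $|\hat a-a_N|\le K\omega$, which completes \eqref{eq:rate1}. In the smooth case, \eqref{eq:stab} gives
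\[
\|\cP(\hat a\bS_N)-\cP(a_N\bS_N)\|_F\le K\sqrt n\,|\hat a-a_N|\le K\frac{\log n}{\sqrt n},
\]
and the last claim follows.\qed

\end{document}
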